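# A SQUARE-ROOT LAW FOR INDEPENDENT SCORING OF MANY SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A label can depend on $k$ sources jointly while being independent of every $k-1$ of them. The question is how much of this dependence can be used by a rule that scores each source separately, adds the scores and selects the best label, with ties broken by a fixed order. For independent sources, such a rule removes at most a fraction $c/\sqrt{k}$ of the risk of guessing without the sources. The constant $c$ is absolute and has not been optimized. The source spaces, scorers and label space are unrestricted beyond measurability. Modular addition attains this order for every finite number of labels. The proof rests on a Littlewood–Offord inequality for the number of labels that are close to winning. It also gives an information bound: a unique, atomless empirical risk minimizer on $k$ independent observations shares on average at least $\frac12\log k-O(1)$ nats with the sample left after deleting one observation.

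## 1 INTRODUCTION

Combining several assays requires a choice between scoring them separately and modeling their interactions. Separate scoring is attractive because each scorer can be as flexible as its assay demands. Its cost appears when the meaning of one source depends on the others.

The PaD paper (Anonymous, 2026) quantifies this cost for two channels and a binary orientation. Under its exchange-symmetry assumptions, additive scoring recovers at most half of the gain from joint access. Pathway inference raises a larger problem. There may be many sources, and the label may be an entire ordering of genes.

More labels give an additive rule more freedom. Each label brings $k$ new scoring functions, and the maximum over labels is nonlinear. Such a rule can output the exact sum of $k$ real numbers, although every source then changes every decision. The familiar binary explanation, that a typical source is rarely pivotal, therefore fails. *Additional labels nevertheless cannot replace interaction.*

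This paper makes three connected contributions, all for independent sources. First, it bounds the expected number of near-winning labels without moment assumptions. Second, when no $k-1$ sources are informative, it shows that the largest fraction of baseline risk that additive scoring can remove is $\Theta(1/\sqrt k)$, uniformly in the number of labels. Third, it extends the limit to arbitrary labels, with a correction measured by total variation or mutual information.

## 2 RELATED WORK

**From exclusive-or to many sources.** The exclusive-or obstruction is classical (Minsky & Papert, 1969). Aspnes et al. (1994) show that a linear threshold agrees with the parity of $k$ bits on at most a fraction $\frac12+O(1/\sqrt k)$ of inputs. Peres (2004) proves noise stability for halfspaces, and OpenAI (2026) proves the average-sensitivity bound $8d\sqrt k$ for degree-$d$ thresholds. These results concern two labels. Williams & Beer (2010) study synergistic information, and Hessel & Lee (2020) study the additive class in multimodal learning.

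**From halfspaces to many labels.** With $n$ labels, each decision region is an intersection of $n-1$ halfspaces in the scores. On uniform bits, Kane (2014) bounds its average sensitivity by $O(\sqrt{k\log n})$ and shows that the logarithm is necessary. O'Donnell et al. (2019) prove a corresponding Littlewood–Offord inequality. For binary sources, Kane's estimate already gives a limit of the present kind. For large alphabets it does not suffice, because the law of the sources given the label can live on a null set. That law is $(k-1)$-wise independent, which connects the problem to fooling halfspaces (Diakonikolas et al., 2010; Gopalan et al., 2010). Those results assume bits or moment conditions, and their errors grow with the number of halfspaces.

**From fluctuation theory to decision boundaries.** Sparre Andersen (1954) found the universal square-root persistence of symmetric random walks. Berger & Béthencourt (2023) revisit its exchangeable, sign-invariant form. The walk used here is not sign-invariant. It is analyzed through Spitzer's (1956) cycle representation; see also Abramson & Pitman (2011). The proof also uses the random blocks of Peres (2004) and the recurrence identity of Kac (1947).

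## 3 SOURCES AND PREDICTION TASKS

Let $X=(X_1,\dots,X_k)$, $k\ge2$, be the sources, $W$ a shared context and $Y$ the label. All take values in standard Borel spaces. Write $X_{-i}$ for the sources other than $X_i$. An additive score is

$$s_y(w,x)=\sum_{i=1}^k a_i(w,x_i,y),\tag{1}$$

with real-valued measurable $a_i$. Every scorer may read the whole context.

Fix a total order on the labels. Label $y$ *beats* $z$ if $s_y>s_z$, or if the scores are equal and $y$ precedes $z$. An *additive rule* is a measurable $f$ that outputs $y$ only where $y$ beats every other label. It may abstain, which counts as an error.

Let $R^*_{\rm add}$ be the infimum of $\Pr(f\ne Y)$ over additive rules. The context-only Bayes risk is $R^*_W=1-\mathbb E\,\pi_{\max}(W)$, where $\pi_{\max}(w)$ is the largest atom of the law of $Y$ given $W=w$. Two assumptions are used.

**(A1)** The sources are conditionally independent given $W$.

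**(A2)** For every $i$, $Y$ is conditionally independent of $X_{-i}$ given $W$.

Under (A2), $R^*_W$ is also the Bayes risk from the context and any $k-1$ sources. Independent noise can be appended to $W$, so randomized scores are covered.

## 4 CONTENDERS: LABELS THAT ARE CLOSE TO WINNING

Fix the context and omit it. Then $X$ has a product law $P=\bigotimes_i P_i$; let $X'$ be an independent copy. Restrict the competition to a finite set $A$ of $n$ labels, and let $K_y$ be the region where $y$ beats the rest of $A$. These regions partition the source space. For distinct $y,z\in A$, put

$$g_i^{yz}(x_i)=a_i(x_i,y)-a_i(x_i,z),\qquad \Delta_i^{yz}=g_i^{yz}(X_i')-g_i^{yz}(X_i).$$

Give each pair a scale $\theta_{yz}=\theta_{zy}\ge0$. Label $y$ is a *contender* at $x$ if every $z\in A$ that beats it satisfies $s_z(x)-s_y(x)<3\theta_{yz}$. The set $\mathcal C(x)$ of contenders always contains the winner.

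**Proposition 1 (Few labels are close to winning).** *There is an absolute constant $c_0$ with the following property. If the sources are independent, $b\ge1$, and $\sum_i\Pr(|\Delta_i^{yz}|\ge\theta_{yz})\ge b$ for all distinct $y,z\in A$, then*

$$\mathbb E\,|\mathcal C(X)|\le 1+c_0\frac{n-1}{\sqrt b}.\tag{2}$$

For $n=2$ this is a form of the Littlewood–Offord and Kolmogorov–Rogozin inequalities (Erdős, 1945; Rogozin, 1961). A union bound over pairs would give $n^2$. The linear dependence in (2), with no logarithm, is what removes the number of labels from the final limit.

The proof replaces blocks of sources in random order. Among any two contenders, one then leaves contention for an expected time of order at least $\sqrt b$. A label that stays away this long cannot return often. S1–S2 give the argument.

The second quantity needs no scales. When $z$ beats $y$ at $x$, define

$$q_i^{yz}(x)=\Pr\Big(g_i^{yz}(X_i')-g_i^{yz}(x_i)\text{ is positive and at least }\tfrac12[s_z(x)-s_y(x)]\Big).$$

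The *reach* of $y$ is $r_y(x)=1$ on $K_y$, and elsewhere

$$r_y(x)=\min_{z\in A:\ z\text{ beats }y\text{ at }x}\ \frac1k\sum_{i=1}^k q_i^{yz}(x).$$

It is the chance that resampling one source closes half of the gap to the hardest opponent.

**Proposition 2 (Total reach).** *For independent sources and an absolute constant $c_1\ge1$,*

$$\sum_{y\in A}\mathbb E\,r_y(X)\le1+c_1\frac{n-1}{\sqrt k}.\tag{3}$$

S3 obtains this by integrating (2) over quantile scales.

## 5 THE LIMIT ON INDEPENDENT SCORING

### 5.1 TWO-SOURCE COMPARISON

Accuracy is measured under the law of the sources given the label, whereas (3) concerns $P$. These laws can be mutually singular. Freeing two sources at a time connects them.

**Proposition 3 (Reach controls correct mass).** *For each ordered pair $i\ne j$, let $\nu_{ij}$ be a measure concentrated on $K_y$. Suppose its marginals on $x_{-i}$ and on $x_{-j}$ are dominated by the corresponding marginals of the product law $P$. Then*

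$$\frac1{k(k-1)}\sum_{i\ne j}\nu_{ij}(K_y)\le 2\,\mathbb E\,r_y(X)-P(K_y).\tag{4}$$

However the two free sources are coupled, one of them must close half of the gap. Each separately is dominated by its own law. S4 gives the proof.

### 5.2 SHARP ORDER OF THE ADDITIVE GAIN

**Theorem 1 (Square-root law).** *There is an absolute constant $c$ such that (A1) and (A2) imply*

$$R^*_{\rm add}\ \ge\ \Big(1-\frac{c}{\sqrt k}\Big)R^*_W.\tag{5}$$

*For every $n\ge2$ and $k\ge2$, addition of $k$ independent uniform residues modulo $n$ satisfies (A1) and (A2) with constant context, has joint Bayes risk zero, and has*

$$R^*_{\rm add}\ \le\ \Big(1-\frac1{8\sqrt k}\Big)R^*_W.\tag{6}$$

If $Y$ is a function of $(W,X)$, the gain from joint access is $R^*_W$. Additive scoring then recovers at most a fraction $c/\sqrt k$ of that gain. S5 proves (5), and Section 6.1 proves (6).

**What is new here.** For two labels and uniform bits, the rate is the classical parity bound. The new content is that one constant serves for all alphabets, all scorers and all label spaces, including continuous ones.

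### 5.3 RESIDUAL DEPENDENCE AND USABLE INFORMATION

Assumption (A2) can be replaced by a measure of its failure. With $\mathcal L$ denoting a law, let

$$\varepsilon=\frac1k\sum_i\mathbb E\,d_{\rm TV}\big(\mathcal L(X_{-i}\mid W,Y),\,\mathcal L(X_{-i}\mid W)\big).$$

**Theorem 2 (Additive accuracy requires leave-one-out information).** *Under (A1) alone, with the constant of Theorem 1,*

$$R^*_{\rm add}\ge\Big(1-\frac c{\sqrt k}\Big)R^*_W-2\varepsilon.\tag{7}$$

*If the context is also constant, every additive rule of accuracy $\alpha$ satisfies*

$$\frac1k\sum_{i=1}^k I(Y;X_{-i})\ \ge\ \alpha\log\frac1{\pi_{\max}+c/\sqrt k}-4.\tag{8}$$

Logarithms are natural. Inequality (8) has the form of Fano's inequality, but the information is measured after a source has been deleted.

**Corollary 1 (Empirical risk minimizers).** *Let $X_1,\dots,X_k$ be independent and let $\ell_i$ be real-valued measurable losses. Suppose a measurable estimator $\hat Y$ is almost surely the unique minimizer of $y\mapsto\sum_i\ell_i(X_i,y)$, and that its law has no atoms. Then*

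$$\frac1k\sum_i I(\hat Y;X_{-i})\ge\tfrac12\log k-\log c-4.$$

This is (8) with $\alpha=1$ and $\pi_{\max}=0$. The mean of independent standard Gaussians has $I(\hat Y;X_{-i})=\frac12\log k$, so the leading term is exact. For sample means, such a bound follows from the entropy power inequality (Stam, 1959). Corollary 1 needs no linearity, convexity or smoothness.

## 6 EXAMPLES: FROM TASK LIMITS TO ATTAINED RISK

### 6.1 MODULAR ADDITION ATTAINS THE RATE

Let the $X_i$ be uniform on $\{0,\dots,n-1\}$, let $S$ be their integer sum, and put $Y=S\bmod n$. Then (A2) holds and $R^*_W=1-1/n$.

Choose a window $\{m,\dots,m+n-1\}$. For $j$ in the window, give the label $j\bmod n$ the additive score $2jS-j^2$. This standard quadratic score selects the point of the window nearest to $S$.

Condition on $S'=S-X_k$. Of the $n$ possible values of $S$, exactly $(n-|S'-m|)_+$ lie in the window, and these are classified correctly. If none does, the decision is constant and is correct for one value. The accuracy is therefore at least

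$$\frac1n+\frac1n\,\mathbb E\,(n-1-|S'-m|)_+.$$

For fixed $S'$, the positive part sums over $m$ to $(n-1)^2$. By Chebyshev's inequality, $|S'-\mathbb ES'|\le n\sqrt{k/3}$ with probability at least $3/4$. On that event all contributing $m$ lie in a fixed set of at most $2n\sqrt{k/3}+2n\le3n\sqrt k$ integers. Some $m$ therefore exceeds accuracy $1/n$ by at least

$$\frac{(1-1/n)^2}{4\sqrt k}\ \ge\ \frac{R^*_W}{8\sqrt k}.$$

This proves (6). ∎

### 6.2 COMPLETE PATHWAY ORDERS

The PaD label is a product of two signs. More generally, let $Y=T_1\cdots T_kC$ in a finite group $G$. Take the sources $T_i$ to be independent, uniform and independent of $(C,W)$. Both assumptions hold, so additive accuracy is at most $1/|G|+c/\sqrt k$. This remains true when $W$ reveals $C$, in which case joint access makes no errors. A symmetric group gives a task whose label is a complete ordering, with a bound that does not deteriorate as the number of genes grows.

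### 6.3 NOISY LABELS

For noisy labels, the risk reduction in (5) cannot be bounded by the same fraction of the joint gain. In Section 6.1, take $n>k$ coprime to $k$ and set $Y=(S+V)\bmod n$, with $V$ independent and uniform on $\{0,\dots,k-1\}$. The prediction $k\lceil S/k\rceil\bmod n$ is additive: it selects the nearest to $S$ of $n$ points spaced $k$ apart, and these points carry distinct labels. It attains the joint Bayes accuracy $1/k$, so it recovers the whole of a small gain.

## 7 DISCUSSION AND CONCLUSION

When independent sources are informative only all together, additive scoring removes at most an $O(1/\sqrt k)$ fraction of the baseline risk. Richer measurements, more flexible scorers and larger label sets do not change this worst-case order. An additive rule that predicts a diffuse label well must instead rely on information that survives deletion of a source.

The constant produced by the proof is large. The result is therefore a scaling law, and it does not replace the exact two-channel constant of PaD. The optimal constant is not determined here. Neither are the sharp limits for scores with pairwise interactions, or for labels known to be independent only of small subsets of the sources.

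## REPRODUCIBILITY STATEMENT

No result depends on data or computation. S1–S5 contain the remaining proofs and state the published results they use.

## S1 PERSISTENCE IN A RANDOM ORDER

Put fixed real numbers $v_1,\dots,v_N$ in uniformly random order. Let $u_\ell^+$ be the probability that the first $\ell$ partial sums are all nonnegative, and $u_\ell^-$ the probability that they are all nonpositive. Set $u_0^\pm=1$ and $U^\pm=\sum_{\ell=0}^Nu_\ell^\pm$.

**Lemma 1.** *$U^+U^-\ge N/(4e^4)$. In particular, $\max(U^+,U^-)\ge\sqrt N/15$.*

For independent, identically distributed steps, a product bound of this kind follows from the Wiener–Hopf factorization. The work here is to handle sampling without replacement. Two published facts are used.

* **Spitzer (1956).** For $\ell$ real numbers, the number of orderings with all partial sums nonnegative equals the number of permutations of their indices in which every cycle has nonnegative sum.
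* **Joag-Dev & Proschan (1983).** In a uniformly random ordering of fixed real numbers, nondecreasing functions of disjoint sets of positions have nonpositive covariance.

*Proof.* Call an index set $T$ *good* if $\sum_{t\in T}v_t\ge0$, and let $F(T)$ be the indicator of this event. For a set $D$ of distinct positive integers with sum $\ell$, a uniform permutation of $\ell$ objects has cycle type $D$ with probability $\prod_{j\in D}1/j$. Spitzer's identity therefore gives

$$U^+\ge\sum_{D}\Big(\prod_{j\in D}\frac1j\Big)\Pr(T_j\text{ is good for all }j\in D).\tag{9}$$

Here $D$ ranges over sets with sum at most $N$, and the $T_j$ are uniformly random disjoint index sets with $|T_j|=j$.

*A sampling process.* Let $M=\lfloor N/4\rfloor$. For $j\le M$ and an index set $Q$ with $|Q|\le N/2$, let $\rho_j(Q)$ be the fraction of $j$-subsets of the complement of $Q$ that are good. Start with $Q_0=\varnothing$. At stage $j=1,\dots,M$, put

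$$p_j=\rho_j(Q_{j-1})\,\mathbf 1\{|Q_{j-1}|\le N/4\}.$$

With probability $p_j/(j+p_j)$, form $Q_j$ by adding a uniformly chosen good $j$-subset of the complement. Otherwise set $Q_j=Q_{j-1}$. Always $|Q_j|\le N/2$.

Multiply each transition probability by $1+p_j/j$. Adding nothing then has weight $1$. Adding a specified good set has weight $1/j$ times its probability under uniform sampling from the complement. Thus $\mathbb E\prod_j(1+p_j/j)$ is a subsum of (9). Jensen's inequality and concavity in $p_j\in[0,1]$ give

$$\log U^+\ge\sum_{j=1}^M\mathbb E[p_j]\log(1+1/j).\tag{10}$$

*The removed sets have little effect.* Fix $i<j\le M$ and condition on $Q_{i-1}=Q$. If $|Q|>N/4$, stage $i$ changes nothing. Otherwise let $T,T'$ be uniform disjoint subsets of the complement, of sizes $i$ and $j$. Since $\mathbb E[F(T')\mid T]=\rho_j(Q\cup T)$,

$$\mathbb E[\rho_j(Q_i)-\rho_j(Q)]=\frac{\operatorname{Cov}(F(T),F(T'))}{i+p_i}.$$

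At least $N/2$ indices lie outside $Q\cup T'$. Among them choose $h=\lfloor N/(2i)\rfloor\ge N/(4i)$ uniform disjoint $i$-sets. Each has the same joint law with $T'$ as $T$ has. By negative association, the average of their indicators $F$ has variance at most $1/(4h)$. Cauchy–Schwarz gives

$$|\operatorname{Cov}(F(T),F(T'))|\le\frac1{4\sqrt h}\le\frac12\sqrt{i/N}.$$

Dividing by $i$ and summing over $i<j$ yields $\mathbb E\rho_j(Q_{j-1})\ge\rho_j(\varnothing)-\sqrt{j/N}$.

Each stage adds at most one index in expectation, so $\Pr(|Q_{j-1}|>N/4)\le4j/N$. Hence

$$\mathbb Ep_j\ge\rho_j(\varnothing)-\sqrt{j/N}-4j/N.$$

Substitute this in (10) and use $\log(1+1/j)\le1/j$ on the two error terms. Each contributes at most $1$, so

$$\log U^+\ge\sum_{j=1}^M\rho_j(\varnothing)\log(1+1/j)-2.$$

Apply the same argument to $-v$. The two values of $\rho_j(\varnothing)$ sum to at least $1$, so $\log(U^+U^-)\ge\log(M+1)-4\ge\log(N/4)-4$. ∎

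## S2 PROOF OF PROPOSITION 1

The following Chernoff bounds apply to a sum of independent $[0,1]$ variables. If its mean is at least $\mu$, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$. If its mean is at most $\mu$, it is at least $2\mu$ with probability at most $e^{-\mu/3}$.

**Lemma 2 (Subsampling labels).** *Let $b\ge1$ and $B\ge0$. Let $h_y^A\ge0$, for $y\in A$, be nonincreasing as $A$ grows. Suppose*
$$\sum_{y\in A}h_y^A\le1+B(|A|-1)/\sqrt b$$
*for nonempty $A$ with $|A|\le\sqrt b+1$. Then this holds for every nonempty finite $A$, with $2B+2$ in place of $B$.*

*Proof.* For $n=|A|>\sqrt b+1$, average over subsets of size $m=\lceil\sqrt b\rceil$:

$$\sum_{y\in A}h^A_y\le\frac nm\Big(1+B\frac{m-1}{\sqrt b}\Big)\le\frac{(1+B)n}{\sqrt b}\le(2B+2)\frac{n-1}{\sqrt b}.\qquad∎$$

Deleting opponents preserves contention. By Lemma 2, it suffices to treat $2\le n\le\sqrt b+1$. Put $N=\lfloor b/1200\rfloor$. We may assume $N\ge16$, since for bounded $b$ the claim follows from $|\mathcal C|\le n$.

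**Step 1: blocks move every comparison in both directions.** Assign the sources independently and uniformly to $N$ blocks. Let $v_t^{yz}$ be the sum of $\Delta_i^{yz}$ over block $t$. Call the triple consisting of $X$, $X'$ and the partition *balanced* if, for every ordered pair with $\theta_{yz}>0$, at least $N/16$ blocks have $v_t^{yz}\ge6\theta_{yz}$.

Fix such a pair and write $\theta=\theta_{yz}$. The set $I=\{i:|\Delta_i^{yz}|\ge\theta\}$ has at least $b/2$ elements, except with probability $e^{-b/8}$. Condition on such an $I$. If more than half of the blocks receive fewer than $144$ of its elements, then some $\lceil N/2\rceil$ blocks together receive at most $144N\le b/8$. Their expected total is at least $b/4$. This event therefore has probability at most $2^Ne^{-b/32}\le e^{-N}$.

Now condition on the partition and on all $|\Delta_i^{yz}|$. The signs are independent and fair. By Erdős (1945), a randomly signed sum of $144$ numbers of magnitude at least $\theta$ lies in any open interval of length $2\theta$ with probability at most $2^{-144}\binom{144}{72}<1/14$. Seven such intervals cover $(-6\theta,6\theta)$. A block with at least $144$ elements of $I$ thus has $|v_t^{yz}|\ge6\theta$ with probability at least $1/2$. By symmetry, it has $v_t^{yz}\ge6\theta$ with probability at least $1/4$.

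With at least $N/2$ such blocks, fewer than $N/16$ succeed with probability at most $e^{-N/64}$. Altogether,

$$\Pr(\text{not balanced})\le3n^2e^{-N/64}.\tag{11}$$

**Step 2: a stationary closed walk.** Let $\sigma$ be an independent uniform ordering of the blocks. Define a shift that exchanges $X$ and $X'$ on block $\sigma_1$ and replaces $\sigma$ by $(\sigma_2,\dots,\sigma_N,\sigma_1)$. The shift preserves the joint law, and its $2N$-th power is the identity.

Let $Z_t$ be the first source vector after $t$ shifts, so that $Z_0=X$. For $y\in\mathcal C(X)$, let $G_y$ be the least $t\ge1$ with $y\in\mathcal C(Z_t)$. Otherwise put $G_y=0$. Over $2N$ consecutive shifts, the values of $G_y$ sum to either $2N$ or $0$. Stationarity gives Kac's bound

$$\mathbb E\,G_y\le1.\tag{12}$$

**Step 3: one of any two contenders stays away.** Fix a balanced triple and distinct $y,z\in\mathcal C(X)$. One beats the other, so $\theta=\theta_{yz}>0$ and $|s_z(X)-s_y(X)|<3\theta$. Write $v_t=v_t^{zy}$. For $t\le N$, the lead $s_z-s_y$ at $Z_t$ is its initial value plus $v_{\sigma_1}+\dots+v_{\sigma_t}$.

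The sets $B^+=\{t:v_t\ge6\theta\}$ and $B^-=\{t:v_t\le-6\theta\}$ each contain at least $N/16$ blocks. For $(p,q)\in B^+\times B^-$, apply Lemma 1 to the other $N-2$ increments. This assigns to $(p,q)$ a sign for which $U^\pm\ge\sqrt{N-2}/15$.

Either every $p$ has a partner $q$ with sign $+$, or some $p$ has sign $-$ with every $q$. In the second case every $q$ has a partner with sign $-$. After exchanging $y$ and $z$ if necessary, assume that every $p\in B^+$ has a partner with sign $+$.

Condition on $\sigma_1=p\in B^+$, and take such a partner $q$. For $0\le\ell\le N-2$, consider the event that the next $\ell$ blocks avoid $q$ and have nonnegative partial sums. Its probability is $(1-\frac{\ell}{N-1})u_\ell^+$. On this event $z$ leads $y$ by more than $3\theta$ at times $1,\dots,\ell+1$, so $G_y>\ell+1$. Therefore

$$\mathbb E_\sigma[G_y\mid\sigma_1=p]\ge\sum_{\ell=0}^{N-2}\Big(1-\frac\ell{N-1}\Big)u_\ell^+\ge\frac{U^+}2.$$

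The last step is Chebyshev's sum inequality: both sequences are nonincreasing, and the first has mean at least $1/2$. Since $\Pr(\sigma_1\in B^+)\ge1/16$, it follows that $\mathbb E_\sigma G_y\ge H$, where $H=\sqrt{N-2}/480$.

**Step 4: counting.** By Step 3, on a balanced triple all contenders but at most one have $\mathbb E_\sigma G_y\ge H$. Thus $H(|\mathcal C(X)|-1)\le\sum_y\mathbb E_\sigma G_y$ there. Equations (11) and (12) give

$$\mathbb E|\mathcal C(X)|-1\le\frac nH+3n^3e^{-N/64}.$$

For $2\le n\le\sqrt b+1$, the right side is at most an absolute constant times $(n-1)/\sqrt b$. ∎

## S3 PROOF OF PROPOSITION 2

Reach is nonincreasing as $A$ grows. By Lemma 2 with $b=k$, assume $n\le\sqrt k+1$.

For $k^{-1/2}\le u\le1/2$, let $\theta_{yz}$ be the least $\theta\ge0$ with $\sum_i\Pr(|\Delta_i^{yz}|>\theta)\le uk$. Minimality gives $\sum_i\Pr(|\Delta_i^{yz}|\ge\theta_{yz})\ge uk$; this is trivially true if $\theta_{yz}=0$. Proposition 1 therefore applies with $b=uk$.

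If $y\notin\mathcal C(x)$, some $z$ beats $y$ with lead at least $3\theta_{yz}$. An increment that is positive and at least half of this lead exceeds $\theta_{yz}$. Hence

$$r_y(x)\le\frac1k\sum_i\Pr\big(|g_i^{yz}(X_i')-g_i^{yz}(x_i)|>\theta_{yz}\big).$$

For a fixed pair $(y,z)$ and $x=X$, the right side is an average of $k$ independent $[0,1]$ variables, with mean at most $u$. It exceeds $2u$ with probability at most $e^{-\sqrt k/3}$. Consequently

$$\sum_y\Pr(r_y(X)>2u)\le1+c_0\frac{n-1}{\sqrt{uk}}+n(n-1)e^{-\sqrt k/3}.$$

For $u<k^{-1/2}$, bound the sum by $n$. Since $\mathbb Er_y=2\int_0^{1/2}\Pr(r_y>2u)\,du$,

$$\sum_y\mathbb Er_y\le1+(n-1)\Big(\frac{2+3c_0}{\sqrt k}+ne^{-\sqrt k/3}\Big).$$

The last term in the parentheses is $O(1/\sqrt k)$ because $n\le\sqrt k+1$. ∎

## S4 PROOF OF PROPOSITION 3

Fix $i\ne j$, and let $\xi$ denote the other $k-2$ coordinates. The $\xi$-marginal of $\nu_{ij}$ is dominated by that of $P$. Hence

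$$\nu_{ij}(dx)=P(d\xi)\,\lambda_\xi(dx_i,dx_j)$$

for a subprobability kernel $\lambda$. For almost every $\xi$, the measure $\lambda_\xi$ is concentrated on the section of $K_y$, and its two marginals are dominated by $P_i$ and $P_j$. The latter follows from the hypotheses by testing on countable generating algebras. Let $m_{ij}(x)$ be the mass of $\lambda_{\xi(x)}$, so that $\nu_{ij}(K_y)=\mathbb E\,m_{ij}(X)$.

Suppose $z$ beats $y$ at $x$. Let $\tilde x\in K_y$ agree with $x$ outside $\{i,j\}$. From $x$ to $\tilde x$, the difference $s_y-s_z$ rises by at least $s_z(x)-s_y(x)$. The rise is positive, because two ties would be resolved in the same way. It is a sum of two increments, so one of them is positive and at least half of the gap. The marginal bounds on $\lambda_\xi$ give

$$m_{ij}(x)\le q_i^{yz}(x)+q_j^{yz}(x)$$

for almost every such $x$.

Average over $(i,j)$ and then minimize over $z$. The average of $m_{ij}(x)$ is at most $2r_y(x)$ outside $K_y$. On $K_y$ it is at most $1=2r_y(x)-1$. Taking expectations proves (4). ∎

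## S5 PROOFS OF THEOREMS 1 AND 2

Put $c=2c_1$ and $\eta=\min(1,c/\sqrt k)$. Fix the context and an additive rule $f$. Let $\pi$ be the law of $Y$, and put $\kappa=\eta+(1-\eta)\pi_{\max}$.

**A common inequality.** Let $L_i(x_{-i},y)$ be the density of the law of $(X_{-i},Y)$ with respect to $P_{-i}\otimes\pi$. Set it to $\infty$ on a null set carrying the singular part. For $t\ge1$, let $\varphi_i=\min(1,t/L_i)$. We claim that

$$\frac1{k(k-1)}\sum_{i\ne j}\mathbb E\big[\mathbf 1\{f(X)=Y\}\,\varphi_i\varphi_j\big]\le t\kappa.\tag{13}$$

Let $D_y$ be the law of $X$ given $Y=y$, and define

$$\nu_{ij}^y=t^{-1}\,\varphi_i(\cdot,y)\,\varphi_j(\cdot,y)\,\mathbf 1\{f=y\}\,D_y.$$

Weighting the law of $(X_{-i},Y)$ by $\varphi_i$ gives a measure dominated by $tP_{-i}\otimes\pi$. So, after removing a $\pi$-null set of labels, every $\nu^y_{ij}$ satisfies the marginal conditions of Proposition 3. It is concentrated on $K_y$ for every finite competition $A$ containing $y$.

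Let $\delta(y)\le1$ be the average mass of the $\nu_{ij}^y$. Sum (4) over $A$, use $\sum_yP(K_y)=1$, and apply (3). For every nonempty finite $A$, this gives

$$\sum_{y\in A}\delta(y)\le1+\eta(|A|-1),\qquad\text{that is,}\qquad\sum_{y\in A}(\delta(y)-\eta)\le1-\eta.$$

Hence only countably many labels have $\delta(y)>\eta$, and their excesses sum to at most $1-\eta$. Each has probability at most $\pi_{\max}$. Therefore $\int\delta\,d\pi\le\kappa$, which is (13).

**The risk bounds.** Take $t=1$. Then $\mathbb E(1-\varphi_i)$ is the total variation distance between the law of $(X_{-i},Y)$ and $P_{-i}\otimes\pi$. Since $\varphi_i\varphi_j\ge1-(1-\varphi_i)-(1-\varphi_j)$, inequality (13) gives

$$\Pr(f\ne Y)\ge1-\kappa-2\varepsilon=(1-\eta)(1-\pi_{\max})-2\varepsilon.$$

Integrating over the context proves (7). Under (A2), $\varepsilon=0$, which proves (5). Together with Section 6.1, this completes Theorem 1.

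**The information bound.** Let $\beta=\frac1k\sum_i\mathbf 1\{L_i\le t\}$. Then

$$\beta^2\le\frac1k+\frac1{k(k-1)}\sum_{i\ne j}\varphi_i\varphi_j.$$

By Cauchy–Schwarz, (13) and $\kappa\ge1/k$, we have $\mathbb E[\mathbf 1\{f=Y\}\beta]\le\sqrt{2t\kappa}$. Taking $t=e^\tau$ gives

$$\frac1k\sum_i\Pr(\log L_i>\tau)\ge\alpha-\sqrt{2\kappa}\,e^{\tau/2}\qquad(\tau\ge0).$$

Integration over $0\le\tau\le\log(1/\kappa)$ yields

$$\frac1k\sum_i\mathbb E(\log L_i)_+\ge\alpha\log(1/\kappa)-2\sqrt2.$$

The negative part of $\log L_i$ has expectation at most $1/e$, because $L\log(1/L)\le1/e$. Finally, $I(Y;X_{-i})=\mathbb E\log L_i$, $\kappa\le\pi_{\max}+c/\sqrt k$, and $2\sqrt2+1/e<4$. This proves (8). ∎
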